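\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Km{K_{\mathrm{m}}}
\def\Ker{\mathrm{K}}
\def\KD{\mathrm{K}_{h,\Delta}}
\def\KU{\mathrm{K}_{h,\infty}}
\def\gauss{\mathrm{N}}
\def\dd{\,\mathrm{d}}
\def\1{\mathbf{1}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{On the bias of the No U-Turn Sampler with the energy check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the No U-Turn Sampler (NUTS) leave out one step of the
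algorithm used in Stan: the energy check, which discards a doubling of the orbit
when the Hamiltonian exceeds its initial value by more than a threshold $\Delta$.
We show that this step changes the limit of the chain, and that a large $\Delta$
does not by itself make the error small.
First, no strongly log-concave target with Lipschitz gradient is invariant, at
any step size below the leapfrog stability limit.
Second, take the standard Gaussian in dimension close to $4\Delta$, a maximal
depth of at least two, and a step size in a window just below the resonant value
$\sqrt2$. As $\Delta\to\infty$ we obtain a diffusion limit whose equilibrium is
the target divided by the probability of not diverging, and the stationary error
in total variation stays bounded away from zero.
Third, for fixed threshold and depth, and step sizes of order $d^{-1/6}$ below an
explicit bound, the stationary error on the standard Gaussian tends to one as the
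dimension $d$ grows.
Finally, for every $\Delta\ge1$ and depth at least two, we construct a smooth
one-dimensional target on which, with probability close to one, the chain escapes
to infinity while divergences are rare and the acceptance statistic is close to
one.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{duane,neal} samples from a density
$\pi\propto e^{-U}$ on $\R^d$ by following leapfrog approximations of Hamiltonian
trajectories. The No U-Turn Sampler (NUTS) \cite{hoffman} chooses their length
automatically: it doubles an orbit until the orbit turns back, and then selects
one of its points. The version with multinomial weights and biased progressive
selection \cite{betancourt} is the default sampler of Stan \cite{stan}. Its basic
promise is that integration errors cost time but do not affect the distribution
to which the chain converges.

Durmus, Gruffaz, Kailas, Saksman and Vihola \cite{dgksv} gave the first proof of
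convergence for NUTS. They placed it in a class of dynamic HMC schemes, deduced
the invariance of $\pi$ from a symmetry of the orbit selection, and found
conditions for ergodicity and geometric ergodicity. Later work has compared
selection rules and bounded mixing times \cite{bo,gruffaz,bala}. As far as we
know, all these results concern kernels that leave $\pi$ invariant.

The algorithm of \cite{dgksv} is modelled on Stan, but its authors explicitly set
aside the \emph{energy check}. When the energy at a new point exceeds the energy
at the starting point by more than $\Delta$, Stan discards the current doubling
and reports a \emph{divergence}. The default is $\Delta=1000$. In the original
slice version \cite{hoffman}, the energy is compared with the slice level, which
is common to all eligible points. In the multinomial version it is compared with
the energy of the starting point, so the symmetry used in \cite{dgksv} is lost.
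This asymmetry can be read off the algorithm and we claim no priority for
noticing it, but we know of no analysis of its consequences.

It is tempting to expect an error of order $e^{-\Delta}$, since that is the
relative weight of the offending point. However, the check discards the whole
half-orbit containing that point, and this half can carry most of the weight.
The aim of this paper is to determine whether NUTS with the energy check
converges to its target. In general it does not. Our contributions are the
following.

First, if $U$ is strongly convex, $\nabla U$ is $L$-Lipschitz and the step size
satisfies $h^2L<4$, then $\pi$ is not invariant, whatever the threshold and the
maximal depth (Theorem~\ref{thm:never}).

Second, as our main result, we show that the error need not decrease with
$\Delta$, even for $\pi=\gauss(0,\mathrm I_d)$ (Theorem~\ref{thm:diffusion}). Let
the maximal depth be at least two, $d\approx4\Delta$, and $h$ slightly below
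$\sqrt2$. As $\Delta\to\infty$, the standardized squared radius of the chain
converges to a diffusion whose equilibrium density is proportional to
\[
 \frac{\text{target density}}{\text{probability that the transition does not diverge}}\;.
\]
The distance between this law and the correct one is an asymptotic lower bound on
the stationary error of the chain. It can be arbitrarily close to one, and when
divergences are rare it is equivalent to their frequency.

Third, for fixed threshold and depth, and $h$ of order $d^{-1/6}$ with a constant
below an explicit bound, the stationary law becomes singular to
$\gauss(0,\mathrm I_d)$ as $d\to\infty$ (Theorem~\ref{thm:singular}). This covers
the default threshold and depth of Stan, with a step size whose mean acceptance
statistic under $\pi$ tends to the default value $0.8$.

Finally, for $\Delta\ge1$ and depth at least two, we construct one-dimensional
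counterexamples (Theorem~\ref{thm:ratchet}). In the first, the chain escapes to
infinity with high probability, at a speed bounded below independently of
$\Delta$. In the second, $U$ satisfies the assumptions of the ergodicity theorem
of \cite{dgksv}, yet the chain spends almost no time in a set of nearly full
target mass.

These results do not say that typical Stan output is materially biased.
Proposition~\ref{prop:upper} bounds the bias when divergences are rare on the time
scale of mixing, and we state the limitations of each example after the
corresponding theorem. What they show is that the guarantees of \cite{dgksv}
cannot be transferred to the algorithm with the check, even up to an error
depending only on $\Delta$.

Several ideas come from earlier work. Small perturbations are known to be able to
destroy the recurrence of a Markov chain \cite{rrs,medina}. Diffusion limits and
the scaling $h\asymp d^{-1/6}$ are classical for Langevin algorithms \cite{rr},
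and concentration was used to locate U-turns on Gaussian targets in \cite{bo}.
A position-dependent diffusion coefficient needs a compensating drift
\cite{xifara}, and it is such a drift that the check fails to produce. Our
one-dimensional examples are ratchets in the sense of \cite{reimann}. For
stopping and energy criteria designed to preserve reversibility, see
\cite{all,walnuts,kvw}.

\paragraph*{Outline}
Section~\ref{sec:algo} defines the algorithm, and Section~\ref{sec:never} proves
non-invariance. Section~\ref{sec:gauss} treats the standard Gaussian and
Section~\ref{sec:one} dimension one. Section~\ref{sec:general} gives an upper
bound on the bias and recalls how to make the check exact. The longer proofs are
in the appendices.

\subsection{Notation}

We set $\tv{\mu-\nu}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|\in[0,1]$.
The density and distribution function of $\gauss(0,1)$ are $\varphi$ and $F$.
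A \emph{block} is an interval of $\Z$ with $2^k$ elements. Its \emph{dyadic
sub-blocks} are the block itself, its two halves, their halves, and so on.

\section{NUTS with the energy check}\label{sec:algo}

\subsection{The algorithm}

Let $U$ be continuously differentiable with $e^{-U}$ integrable, and let
$H(q,p)=U(q)+|p|^2/2$. The leapfrog map $\Phi_h(q,p)=(q',p')$ is defined by
\[
 q'=q+hp-\tfrac{h^2}{2}\nabla U(q),\qquad
 p'=p-\tfrac h2\{\nabla U(q)+\nabla U(q')\}.
\]
It is a volume-preserving bijection. For $j\in\Z$ and finite $I\subset\Z$, write
\[
 z_j=(q_j,p_j)=\Phi_h^{j}(q,p),\quad e_j=H(z_j)-H(z_0),\quad
 w_j=e^{-H(z_j)},\quad w(I)=\sum_{j\in I}w_j .
\]
A block with endpoints $a<b$ \emph{makes a U-turn} if $p_a^\top(q_b-q_a)<0$ or
$p_b^\top(q_b-q_a)<0$.

Fix a maximal depth $\Km\ge1$ and a threshold $\Delta>0$. A transition from $q$
draws $p\sim\gauss(0,\mathrm I_d)$ and independent uniform signs
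$\sigma_1,\dots,\sigma_{\Km}$. It sets $I_0=\{0\}$ and $J_0=0$, and performs the
following steps for $k=1,\dots,\Km$.
\begin{enumerate}[label=(\arabic*)]
\item Let $N_k=I_{k-1}+\sigma_k2^{k-1}$ and $I_k=I_{k-1}\cup N_k$.
\item If a dyadic sub-block of $N_k$ makes a U-turn, \emph{or if $e_j>\Delta$ for
some $j\in N_k$}, stop with $J=J_{k-1}$.
\item With probability $1\wedge\{w(N_k)/w(I_{k-1})\}$, draw $J_k$ from $N_k$ with
probabilities proportional to $w_j$. Otherwise set $J_k=J_{k-1}$.
\item If $I_k$ makes a U-turn or $k=\Km$, stop with $J=J_k$.
\end{enumerate}
The next state is $q_J$. We denote the kernel by $\KD$ and the chain by $(Q_n)$.
The emphasized clause is the energy check. Removing it gives the kernel $\KU$
studied in \cite{dgksv}.

The points of $N_k$ are computed outwards, and the computation is abandoned at
the first failure in step (2). The transition is \emph{divergent} if a computed
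point has $e_j>\Delta$. Its \emph{acceptance statistic} is the average of
$1\wedge\exp(-e_j)$ over the computed indices $j\ne0$. By default, Stan takes
$\Km=10$ and tunes $h$ to make the mean of this statistic $0.8$.

\subsection{Symmetry and its loss}

The following facts underlie the invariance proof of \cite[Section~3]{dgksv}. We
need them for a general measure-preserving map.

\begin{lemma}\label{lem:block}
Let $\Phi$ be a measure-preserving bijection, let $z_0$ have density proportional
to $e^{-H}$, and set $z_j=\Phi^j(z_0)$. Perform $k$ doublings using only steps
(1) and (3). Given the ordered list of the points $z_j$, $j\in I_k$, the position
of the starting point in this list has law proportional to the weights. The
transition from this position to that of $z_{J_k}$ is reversible for the weights.
\end{lemma}

\begin{proof}
The variable $-\min I_k$ is uniform on $\{0,\dots,2^k-1\}$ and independent of
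$z_0$. Changing variables to the leftmost point gives the first claim. For
distinct positions $a,b$, let $C',C''$ be the halves of the smallest dyadic
sub-block containing both. Then $w_a\PP(a\to b)$ equals
$w_aw_b/\{w(C')\vee w(C'')\}$ times the probability that the later doublings keep
the candidate. Both factors are symmetric in $(a,b)$.
\end{proof}

Without the check, a block is selected with the same probability from each of its
points. With the check this is false. Take four points with energies
$(0,0,1,\Delta+\frac12)$ and no U-turn in either half. From the third point the
block can be completed, and step (3) then moves to the first half with
probability one. From the first two points the second doubling is discarded.
Hence mass flows in only one direction between points of comparable weight,
however large $\Delta$ is.

\section{Non-invariance}\label{sec:never}

\begin{assumption}\label{hyp:convex}
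$U$ is strongly convex, $\nabla U$ is $L$-Lipschitz, and $0<h^2L<4$.
\end{assumption}

\begin{theorem}\label{thm:never}
Assume \textbf{H}\ref{hyp:convex}, and let $\Delta\in(0,\infty)$ and $\Km\ge1$.
Then $\pi\KD$ has a density with respect to $\pi$ which tends to $0$ as
$|q|\to\infty$. In particular $\pi\KD\ne\pi$.
\end{theorem}

\begin{proof}
Let $R_j$ be the probability that the algorithm started at $z_j$ returns the
index $-j$, which corresponds to $z_0$. By volume preservation, the density at
$q$ is the Gaussian average over $p$ of
\[
 \psi(q,p)=\sum_{|j|<2^{\Km}}(w_j/w_0)R_j .
\]
Step (3) gives $R_j\le w_0/w_j$, so $\psi\le2^{\Km+1}$.

Suppose that $e_1\vee e_{-1}\le-\Delta-t$ for some $t>0$. Then $R_0=0$, because
the first doubling always moves the candidate. If $e_j<-\Delta$, then $R_j=0$ by
the energy check. For every other $j$ we have $w_j/w_0\le e^\Delta$ and
$|j|\ge2$. Starting from such a $z_j$, the point $z_0$ can only enter the orbit
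together with one of its neighbours, so
$R_j\le w_0/(w_1\wedge w_{-1})\le e^{-\Delta-t}$. Therefore
$\psi\le2^{\Km+1}e^{-t}$.

By dominated convergence, it remains to show that $e_{\pm1}\to-\infty$ as
$|q|\to\infty$ with $p$ fixed. Put $g=\nabla U(q)$, $g'=\nabla U(q_1)$ and
$s=q_1-q=hp-h^2g/2$. Then
\[
 e_1=U(q_1)-U(q)-\tfrac12(g+g')^\top s+\tfrac{h^2}{8}(|g'|^2-|g|^2).
\]
Convexity and smoothness give $U(q_1)-U(q)\le g'^\top s-|g'-g|^2/(2L)$. Hence
\[
 e_1\le\frac h2(g'-g)^\top p-\Big(\frac1{2L}-\frac{h^2}8\Big)|g'-g|^2 .
\]
By strong convexity $|g|\to\infty$, so $|s|\to\infty$ and then
$|g'-g|\to\infty$. Thus $e_1\to-\infty$. Finally, $e_{-1}(q,p)=e_1(q,-p)$.
\end{proof}

This argument only detects an error far in the tails. We now turn to errors in
the bulk of the target.

\section{The standard Gaussian target}\label{sec:gauss}

In this section $U(q)=|q|^2/2$ and $\pi=\pi_d=\gauss(0,\mathrm I_d)$. The chain
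does converge, so the errors below are not removed by a longer run.

\begin{proposition}\label{prop:ergodic}
Let $d\ge2$, $0<h<2$, $\Delta>0$ and $\Km\ge1$. Then $\KD$ has a unique invariant
probability measure $\nu_d$, and it is $\mathcal V$-uniformly geometrically
ergodic for $\mathcal V(q)=1+|q|^2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ergodic}.
\end{proof}

\subsection{Dimension proportional to the threshold}

\begin{assumption}[$u$]\label{hyp:res}
The depth $\Km\ge2$ is fixed. As $d\to\infty$,
\[
 \Delta=d/4+u\sqrt{d/2}+o(\sqrt d),\qquad h^2=2-2\sin\delta,
\]
where $\delta=\delta_d$ satisfies $\sqrt d\,\delta\to0$ and $\delta\ge d^{-r_0}$
for some fixed $r_0>0$.
\end{assumption}

Let $X(q)=(|q|^2-d)/\sqrt{2d}$, which is asymptotically $\gauss(0,1)$ under
$\pi_d$. For $u\in\R$ define
\[
 a(x)=F(u+x/2),\qquad
 \mu_u(\mathrm dx)=\frac{\varphi(x)}{Z_u\,a(x)}\dd x,\qquad
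 Z_u=\int\frac{\varphi}{a}<\infty,
\]
and set $b(u)=\tv{\mu_u-\gauss(0,1)}$ and $r(u)=\int(1-a)\dd\mu_u$.

\begin{theorem}\label{thm:diffusion}
Assume \textbf{H}\ref{hyp:res}$(u)$ for some $u\in\R$.
\begin{enumerate}[label=(\alph*)]
\item If $Q_0\sim\pi_d$, then $(X(Q_{\lfloor t/(8\delta^2)\rfloor}))_{t\ge0}$
converges weakly to the solution of
\begin{equation}\label{eq:sde}
 \mathrm dX_t=-a(X_t)X_t\dd t+\sqrt{2a(X_t)}\dd B_t,\qquad X_0\sim\gauss(0,1),
\end{equation}
whose law tends to $\mu_u$ as $t\to\infty$. If $X(q)\to x$, the probability of a
divergent transition from $q$ tends to $1-a(x)$.
\item Every vague limit point of the law of $X$ under $\nu_d$ is a multiple of
$\mu_u$, and
\[
 \liminf_{d\to\infty}\tv{\nu_d-\pi_d}\ge b(u)>0 .
\]
\item We have $b(u)\le r(u)$. Moreover $b(u)\to1$ as $u\to-\infty$, and
$b(u)/r(u)\to1$ as $u\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
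See Appendix~\ref{app:diffusion}.
\end{proof}

Here $r(u)$ is the equilibrium frequency of divergences in the limit. Part (c)
shows that the bias can be as large as this frequency, with no factor that decays
in $\Delta$. By (a), it builds up from a perfect start in a number of transitions
of order $\delta^{-2}$, which may exceed $d$ by an arbitrarily slowly growing
factor.

The mechanism is as follows. Along the orbit, the energy error alternates between
nearly $0$ and about $d/4$. The chain moves between two low points, and the high
points decide whether it may do so. The two directions of a move are treated
differently only with small probability, but this imbalance has the same order as
the restoring force of the target.

The step size in \textbf{H}\ref{hyp:res} is close to a resonance and has a low
acceptance statistic, so default tuning would not select it. We do not prove that
the laws of $X$ under $\nu_d$ are tight. The lower bound in (b) does not require
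this.

\subsection{Fixed threshold and high acceptance}

\begin{theorem}\label{thm:singular}
Fix $\Delta\in(0,\infty)$, $\Km\ge1$ and
$0<\tau\le\sqrt{2\Delta}/(2^{\Km}-1)$. Let $h=h_d$ satisfy
$h^3\sqrt d\to4\tau$. Then there is $c_0>0$ such that
\[
 \nu_d\big(\big||q|^2-d\big|\le c_0d^{2/3}\big)\to0,
 \qquad\text{and hence}\qquad \tv{\nu_d-\pi_d}\to1 .
\]
For a transition started from $\pi_d$, the mean acceptance statistic and the
probability of divergence have limits which are continuous in $\tau$. These
limits tend to $1$ and $0$ respectively as $\tau\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:singular}.
\end{proof}

We also check there that, for $\Delta=1000$ and $\Km=10$, some admissible $\tau$
gives the limiting acceptance statistic $0.8$. The theorem provides no bound on
the dimension at which the error becomes visible. For that tuning the drift in
the proof comes from extremely rare events, so the dimension must be expected to
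lie far beyond any computation. The orbits also reach the maximal depth, which
Stan reports.

\section{Loss of ergodicity in dimension one}\label{sec:one}

Neither a high dimension nor a low acceptance statistic is necessary for a large
error.

\begin{theorem}\label{thm:ratchet}
Let $d=1$, $\Km\ge2$, $h>0$ and $\varepsilon\in(0,1)$. There is $v>0$ such that
the following hold for every $\Delta\in[1,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item There is a $\mathrm C^\infty$ potential, with $U(q)-\kappa|q|$ bounded for
some $\kappa>0$, for which the chain started from $\pi$ has the following
properties with probability at least $1-\varepsilon$:
\[
 \limsup_{n\to\infty}Q_n/n\le-v,
\]
the upper limiting frequency of divergences is at most $\varepsilon$, and the
lower limiting average of the acceptance statistic is at least $1-\varepsilon$.
\item There are a real analytic potential, with $e^{-U}$ integrable and
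$U''(q)\to0$ as $|q|\to\infty$, and a Borel set $\mathsf B$ with
$\pi(\mathsf B)\ge1-\varepsilon$, such that
\[
 \limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\KD^i(q,\mathsf B)\le\varepsilon
 \qquad\text{for every }q\in\R .
\]
In particular, any invariant probability measure $\nu$ satisfies
$\tv{\nu-\pi}\ge1-2\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ratchet}.
\end{proof}

For real analytic potentials whose Hessian vanishes at infinity,
\cite[Section~4]{dgksv} proves that $\KU^n(q,\cdot)\to\pi$ in total variation for
$\pi$-almost every $q$, for all $h$ and $\Km$. By (b), this theorem becomes false
when the energy check is restored. Our potentials are built for the purpose: they
depend on $\Delta$ through narrow spikes of height close to $\Delta$. Here too,
most orbits reach the maximal depth.

\section{General properties of the energy check}\label{sec:general}

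The usual perturbation argument limits the size of the bias.

\begin{proposition}\label{prop:upper}
Let $\nu$ be an invariant probability measure of $\KD$, and let $r_\nu$ be the
probability that a transition started from $\nu$ is divergent. For all $n\ge1$,
\[
 \tv{\nu-\pi}\le\tv{\nu\KU^n-\pi}+n\,r_\nu .
\]
\end{proposition}

\begin{proof}
Run both algorithms from $\nu$ with the same random variables. They agree until
the first divergence. By stationarity, one occurs within $n$ transitions with
probability at most $nr_\nu$.
\end{proof}

The bias can also be removed, with no further evaluation of $U$, by a symmetric
criterion of the kind already found in the literature \cite{all,walnuts,kvw}.

\begin{proposition}\label{prop:repair}
Replace the energy check in step (2) by the condition
$\max_{j\in I_k}e_j-\min_{j\in I_k}e_j>\Delta$. Then the kernel leaves $\pi$
invariant.
\end{proposition}

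\begin{proof}
Call a block admissible if its energy range is at most $\Delta$ and none of its
proper dyadic sub-blocks makes a U-turn. This property does not refer to the
starting point and is inherited by dyadic sub-blocks. The algorithm returns $J_k$
for the largest $k\le\Km$ such that $I_k$ is admissible. Given the points of
$I_k$, the probability that it is the final block is therefore the same for every
starting position. By Lemma~\ref{lem:block}, $z_J$ then has the same law as $z_0$.
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:gauss}}

Write $h=2\sin(\theta/2)$ with $\theta\in(0,\pi)$, and
$c=\cos(\theta/2)=(1-h^2/4)^{1/2}$. The leapfrog iterates are
\begin{equation}\label{eq:rot}
 q_j=\cos(j\theta)q+\sin(j\theta)p/c,\qquad
 p_j=-c\sin(j\theta)q+\cos(j\theta)p .
\end{equation}
They conserve $|p_j|^2+c^2|q_j|^2$, so that
\begin{equation}\label{eq:energy}
 e_j=\frac{h^2}{8}(|q_j|^2-|q|^2)=A\sin^2(j\theta)+B\sin(2j\theta),
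\end{equation}
where $A=\frac{h^2}8(|p|^2/c^2-|q|^2)$ and $B=\frac{h^2}{8c}q^\top p$. We shall
also use the equivalent form
\begin{equation}\label{eq:radius}
 |q_j|^2-d=\cos^2(j\theta)(|q|^2-d)+\sin^2(j\theta)(|p|^2/c^2-d)
 +\sin(2j\theta)\,q^\top p/c .
\end{equation}
For $i<j$ and $\omega=(j-i)\theta$, the two U-turn quantities are
\begin{equation}\label{eq:uturn}
\begin{aligned}
 p_i^\top(q_j-q_i)&=\sin\omega\,|p_i|^2/c-(1-\cos\omega)\,p_i^\top q_i,\\
 p_j^\top(q_j-q_i)&=\sin\omega\,|p_j|^2/c+(1-\cos\omega)\,p_j^\top q_j .
\end{aligned}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:ergodic}}\label{app:ergodic}

\emph{Drift.} Condition on $p$ and the signs, and let $j$ satisfy
$e_j>e_{\sigma_1}$. If $j=0$, the first doubling moves the candidate, so $J\ne0$.
Otherwise $j$ enters at a later doubling, and step (3) gives
$\PP(J=j)\le w_j/w_{\sigma_1}$. Since $te^{-t}\le1$, we obtain
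$\E(e_J-e_{\sigma_1})\le2^{\Km}$. By \eqref{eq:energy},
\begin{equation}\label{eq:drift}
 \E|q_J|^2\le\cos^2\theta\,|q|^2+h^2d+2^{\Km+3}/h^2 .
\end{equation}

\emph{Small sets.} As in the aperiodicity proof of \cite{dgksv}, we use U-turns
at the first step. Let $\mathsf O$ be the set of pairs $(q,q')$ of nonzero points
such that, with $s=q'-q$,
\[
 |s|^2<\tfrac{h^2}2\max(-q^\top s,\,q'^\top s),\qquad
 \tfrac{h^2}8\big||q'|^2-|q|^2\big|<\Delta .
\]
This set is open and symmetric. If $\sigma_1=1$ and $(q,q_1)\in\mathsf O$, the
first doubling passes the check and $I_1$ makes a U-turn. The transition is then
a Metropolis step with a Gaussian proposal. Thus $\KD$ dominates a kernel whose
density is positive and continuous on $\mathsf O$.

For $q\ne0$ and small $t>0$ we have $(q,(1+t)q)\in\mathsf O$. Such a move
increases the energy, so the holding probability is locally bounded below on
$\R^d\setminus\{0\}$. Moreover, the connected components of the graph $\mathsf O$
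are open. Since $\R^d\setminus\{0\}$ is connected, there is only one. Hence, for
any nonzero $q,q'$, some iterate of the kernel dominates a density bounded below
near $(q,q')$.

To treat the origin, take $\epsilon\le|p|\le2\epsilon$ and $|q|\le\epsilon'$, with
$\epsilon$ small and $\epsilon'$ much smaller. Then $|e_j|\le\Delta\wedge1$ for
all $j$. Each index of the last accepted half $N_k$ is returned with probability
at least $e^{-4}2^{-\Km}$. This half is $\{1\}$ or $\{-1\}$, or contains two
consecutive integers, so it contains some $j$ with $\sin(j\theta)\ne0$. By
\eqref{eq:rot}, the chain reaches a fixed compact subset of $\R^d\setminus\{0\}$
with probability bounded below.

It follows that $\KD$ is irreducible and aperiodic, and that compact sets are
petite. We conclude by \eqref{eq:drift} and \cite[Theorem~16.0.1]{mt}. \qed

\subsection{Proof of Theorem~\ref{thm:diffusion}}\label{app:diffusion}

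Let $\mathcal Lf(x)=a(x)\{f''(x)-xf'(x)\}$. The main step is the following.

\begin{lemma}\label{lem:generator}
Under \textbf{H}\ref{hyp:res}$(u)$, for every $f\in\mathrm C_c^\infty(\R)$,
\[
 \sup_{q\in\R^d}\Big|\frac{\E f(X(q_J))-f(X(q))}{8\delta^2}-\mathcal Lf(X(q))\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Here $\theta=\pi/2-\delta$, $h^2=2+O(\delta)$ and $c^2=\frac12+O(\delta)$. Let $f$
be supported in $[-R,R]$. Put $\xi=-q^\top p/|q|\sim\gauss(0,1)$, using any unit
vector in place of $q/|q|$ when $q=0$.

\emph{Step 1: points with $|X(q)|\ge R+1$.} It suffices to show that
$\PP(|X(q_j)|\le R)=o(\delta^2)$ uniformly, for each $|j|<2^{\Km}$. If $j$ is odd,
$q_j$ is Gaussian with covariance $(2+o(1))\mathrm I_d$. The probability of a
centred ball is largest when the mean is zero, so the probability in question is
exponentially small in $d$. If $j$ is even, \eqref{eq:radius} and
$\delta\sqrt d\le1$ give
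\[
 |X(q_j)-X(q)|\le C\delta\,(1+|X(q)|)\,(1+|p|^2/d+|\xi|).
\]
Markov's inequality for the fourth moment then gives the bound $O(\delta^4)$.

It remains to consider an arbitrary sequence of points $q$ with $X(q)\to x\in\R$.
Set $t=u+x/2$.

\emph{Step 2: reduction to a Metropolis step.} Let $\beta=h^2|q|/(8c)$, so that
$\beta^2\sim d/8$. By \eqref{eq:energy},
\begin{equation}\label{eq:parity}
 e_j=\begin{cases}
 A\sin^2(j\delta)+\beta\xi\sin(2j\delta),& j\text{ even},\\
 A\cos^2(j\delta)-\beta\xi\sin(2j\delta),& j\text{ odd}.
 \end{cases}
\end{equation}
Outside an event of probability $o(\delta^2)$ we have $|\xi|\le d^{1/6}$ and
$||p|^2-d|\le d^{2/3}$. In that case, for $|j|\le3$, we have
$p_j^\top q_j=o(d)$ and $|p_j|^2\ge d/3$. By \eqref{eq:uturn}, no block of length
two makes a U-turn and every block of length four does. So there are at most two
doublings. Also $e_j=d/4+o(d)$ for odd $j$, while $e_{\pm2}=o(d)$. The weights of
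the odd points therefore affect the selection probabilities by $O(e^{-d/5})$.

By the symmetry $p\mapsto-p$, we may take $I_2$ to be $\{0,1,2,3\}$ or
$\{-1,0,1,2\}$, with probability $\frac12$ each. Let $S$ be its set of odd
indices, and $\mathsf G=\{e_j\le\Delta\text{ for all }j\in S\}$. In both cases
$2\in N_2$. With $\gamma=8/(h^2\sqrt{2d})\sim\sqrt{8/d}$, we get
\begin{equation}\label{eq:reduced}
 \E f(X(q_J))-f(X(q))
 =\E\big[\{f(X(q)+\gamma e_2)-f(X(q))\}\{1\wedge\exp(-e_2)\}\1_{\mathsf G}\big]
 +o(\delta^2).
\end{equation}

\emph{Step 3: the energy error and the check.} Write
$|p|^2=\xi^2+d+\sqrt{2d}\,Y$. Then $Y$ is independent of $\xi$ and has bounded
moments of every order. Its distribution function $F_d$ satisfies
$F_d'\to\varphi$ uniformly, by the local limit theorem for chi-squared variables.
Let $s=\beta\sin4\delta$, so that $s^2\sim2\delta^2d\to0$. Since
\[
 \frac{A}{4\beta^2}=\frac12+\frac{2(|p|^2-|q|^2)}{h^2|q|^2},
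\]
we can write
\begin{equation}\label{eq:e2}
 e_2=e_*+s^2\rho,\qquad e_*=s\xi+s^2/2,\qquad
 \sqrt d\,\rho=\sqrt2\,(Y-x)+o(1),
\end{equation}
where the $o(1)$ holds in every $\mathrm L^k$.

By \eqref{eq:parity}, $\mathsf G$ is the event $A\le\Delta+T$, where
\[
 T=\min_{j\in S}\{\Delta\tan^2(j\delta)+2\beta\xi\tan(j\delta)\},\qquad
 T/s\to\tfrac12\min_{j\in S}(j\xi).
\]
Let $\lambda=h^2/(8c^2)=\frac12+O(\delta)$. Then
$A=\lambda(\xi^2+d+\sqrt{2d}\,Y)-h^2|q|^2/8$, and so
\[
 \mathsf G=\Big\{Y\le t_d-\frac{\xi^2}{\sqrt{2d}}+\frac{T}{\lambda\sqrt{2d}}\Big\},
 \qquad t_d=\frac{\Delta+h^2|q|^2/8-\lambda d}{\lambda\sqrt{2d}}\to t .
\]
In particular $\PP(\mathsf G)\to F(t)=a(x)$. More precisely,
$\PP(\mathsf G\mid\xi,S)=F_d(t_d)+D_1+D_2$, where
$D_1=F_d(t_d-\xi^2/\sqrt{2d})-F_d(t_d)$ is even in $\xi$, and
\begin{equation}\label{eq:D}
 \sqrt d\,D_1\to-\frac{\varphi(t)}{\sqrt2}\,\xi^2,\qquad
 \frac{\sqrt d}{s}D_2\to\frac{\varphi(t)}{\sqrt2}\min_{j\in S}(j\xi).
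\end{equation}
Both sequences are dominated by a fixed polynomial in $|\xi|$.

\emph{Step 4: the drift.} Let $\Gamma(y)=y(1\wedge e^{-y})$. Its derivative is
bounded and continuous, and $\Gamma(y)=y-y_+^2+O(|y|^3)$. By \eqref{eq:e2},
\begin{equation}\label{eq:first}
 \frac{\sqrt d}{s^2}\E[\{\Gamma(e_2)-\Gamma(e_*)\}\1_{\mathsf G}]
 \to\sqrt2\int_{-\infty}^t(y-x)\varphi(y)\dd y=-\sqrt2\{\varphi(t)+xF(t)\}.
\end{equation}
The density $n$ of $e_*$ satisfies $n(-y)=e^{-y}n(y)$, so $\E\Gamma(e_*)=0$.
Furthermore $\Gamma(e_*)/s\to\xi$, and the part of $\Gamma(e_*)/s^2$ that is even
in $\xi$ tends to $(1-\xi^2)/2$. These limits are again polynomially dominated.
Therefore \eqref{eq:D} gives
\begin{equation}\label{eq:second}
 \frac{\sqrt d}{s^2}\E[\Gamma(e_*)\1_{\mathsf G}]
 \to\frac{\varphi(t)}{\sqrt2}
 \Big\{\E\frac{\xi^2(\xi^2-1)}2+\E\big[\xi\min_{j\in S}(j\xi)\big]\Big\}
 =\sqrt2\,\varphi(t).
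\end{equation}
Indeed, the first expectation equals $1$. The second is the average of $2$, for
$S=\{1,3\}$, and $0$, for $S=\{-1,1\}$. Adding \eqref{eq:first} and
\eqref{eq:second},
\[
 \E[\Gamma(e_2)\1_{\mathsf G}]=-\frac{s^2}{\sqrt d}\{\sqrt2\,x\,a(x)+o(1)\}.
\]
We also have $\E[e_2\Gamma(e_2)\1_{\mathsf G}]=s^2\{a(x)+o(1)\}$ and
$\E|\gamma e_2|^3=O(\delta^3)$. Taylor's formula now shows that
\eqref{eq:reduced} equals $(4s^2/d)\{\mathcal Lf(x)+o(1)\}$. Since
$4s^2/d\sim8\delta^2$, the lemma follows.
\end{proof}

\emph{Proof of (a).} By rotation invariance, $X(Q_n)$ is a Markov chain. The
coefficients of \eqref{eq:sde} are smooth and grow at most linearly, so its
martingale problem is well posed. Convergence of the discrete generators on
$\mathrm C_c^\infty$ then implies weak convergence of the chains
\cite[Lemma~11.2.1 and Theorem~11.2.3]{sv}. The diffusion has scale density
$e^{x^2/2}$ and a finite speed measure proportional to $\mu_u$, so its law
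converges to $\mu_u$. The claim about divergences follows from Steps 2 and 3.

\emph{Proof of (b).} Let $\mu$ be a vague limit point. Integrating
Lemma~\ref{lem:generator} against $\nu_d$ gives $\int\mathcal Lf\dd\mu=0$ for all
$f\in\mathrm C^\infty_c$. Thus $m=a\mu$ solves $m''+(xm)'=0$ in the sense of
distributions, and
\[
 m(x)=\varphi(x)\Big(c_1+c_2\int_0^xe^{y^2/2}\dd y\Big).
\]
Nonnegativity forces $c_2=0$. So $\mu$ is a multiple of $\mu_u$, and
$\mu\le\mu_u$ because its mass is at most one. Along the corresponding
subsequence, for every compact interval $\mathsf A$,
\[
 \liminf\tv{\nu_d-\pi_d}\ge\int_{\mathsf A}\varphi-\mu_u(\mathsf A).
\]
Since $a$ is strictly increasing, the set on which $\varphi$ exceeds the density
of $\mu_u$ is a half-line. The supremum over $\mathsf A$ is therefore $b(u)$, and
it is positive.

\emph{Proof of (c).} We have $r(u)=1-1/Z_u$, and the density of $\mu_u$ is at
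least $\varphi/Z_u$. Hence $b(u)\le r(u)$. Since $\varphi(t)/F(t)\ge-t$, the
logarithmic derivative of this density is at most $u/2-3x/4$. So $\mu_u$ is
stochastically smaller than $\gauss(2u/3,4/3)$, and $b(u)\to1$ as $u\to-\infty$.

For $u\to+\infty$, let $\mathsf A=(-\infty,-u/5]$. Then
\[
 Z_u\,b(u)\ge\int_{\mathsf A}\varphi\,\frac{1-a}{a}-(Z_u-1)F(-u/5),
\]
while
\[
 Z_u\,r(u)=Z_u-1=\int\varphi\,\frac{1-a}a\ge F(-2u/\sqrt5)=e^{-2u^2/5-O(\log u)}.
\]
Outside $\mathsf A$ we have $a\ge\frac12$ and
$\varphi(x)(1-a(x))\le\exp\{-\frac25u^2-\frac58(x+\frac25u)^2\}$. This region
contributes $O(e^{-2u^2/5-u^2/40})=o(Z_u-1)$ to the last integral. Therefore
$b(u)/r(u)\to1$. \qed

\begin{remark}
With the symmetric check of Proposition~\ref{prop:repair}, the limit of $T/s$
gains the term $\min(0,\xi)$. The same calculation then adds $a'f'$ to the
generator, which becomes $\varphi^{-1}(\varphi af')'$. This operator has
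equilibrium $\gauss(0,1)$, as it must.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:singular}}\label{app:singular}

For $y\in\R$ and $\xi\sim\gauss(0,1)$, run the algorithm without U-turn tests on
the energy errors
\begin{equation}\label{eq:parabola}
 e_j=j\tau\xi+j^2\tau^2(1-y)/2,
\end{equation}
and set $m(y)=\E e_J$. Given the errors, the law of $J$ depends continuously on
them, except where some $e_j$ equals $\Delta$. This has probability zero, so $m$
is continuous.

\begin{lemma}\label{lem:cooling}
If $0<(2^{\Km}-1)\tau\le\sqrt{2\Delta}$, then $m(0)<0$.
\end{lemma}

\begin{proof}
For $y=0$, \eqref{eq:parabola} arises from the shift $\Phi(z)=z+\tau$ on $\R$,
with $H(z)=z^2/2$ and $z_0=\xi$. So Lemma~\ref{lem:block} applies. Define all the
candidates $J_k$ without stopping. The output of the algorithm with the check
satisfies
\[
 e_J=\sum_{k=1}^{\Km}\1\{\max_{j\in I_k}e_j\le\Delta\}\,(e_{J_k}-e_{J_{k-1}}).
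\]
Condition the $k$th term on the points of $I_k$. Let $C$ be the set of their
positions and $H_i$ the energy at position $i$. Let $C_0,C_1$ be the halves of
$C$, and $\bar H_0,\bar H_1$ their weighted mean energies. Let $\hat H_i$ be the
expected energy of the candidate after $k-1$ doublings started at $i$. This is an
average of energies in the half containing $i$. By reversibility,
$\sum_{i\in C_l}w_i\hat H_i=w(C_l)\bar H_l$.

The check is passed exactly when the start lies in
$S=\{i:H_i\ge\max_CH-\Delta\}$, which is not empty. The conditional mean of the
$k$th term is thus
\[
 \frac{w(C_0)\wedge w(C_1)}{w(C)}\sum_{i\in S}\zeta_i,\qquad
 \zeta_i=\frac{w_i}{w(C_l)}(\bar H_{1-l}-\hat H_i)\quad(i\in C_l).
\]
We have $\sum_{i\in C}\zeta_i=0$, so the mean vanishes if $S=C$.

Suppose that $S\ne C$. The energy range then exceeds
$\Delta\ge(2^k-1)^2\tau^2/2$. Hence all the points lie on one side of $0$, and
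the energy is strictly monotone along $C$. Label the halves so that $C_0$ is the
lower one. Then $\zeta_i>0$ on $C_0$ and $\zeta_i<0$ on $C_1$. By monotonicity,
either $S\subset C_1$ or $C\setminus S\subset C_0$. In both cases
$\sum_S\zeta_i=-\sum_{C\setminus S}\zeta_i<0$. Since $S\ne C$ whenever $|\xi|$ is
large, the lemma follows.
\end{proof}

We now prove the theorem. Put $y(q)=4(|q|^2-d)/(h^2d)$. By \eqref{eq:energy},
\[
 y(q_j)=y(q)+\gamma e_j,\qquad \gamma=32/(h^4d)\asymp d^{-1/3}.
\]
Consider a sequence of points with $y(q)\to y$. Then $\theta\sim h$,
$\theta^2A\to\tau^2(1-y)/2$, and $2\theta B$ converges in law to $\tau\xi$. So the
energy errors converge in law to \eqref{eq:parabola}, with bounded moments of
every order. With probability tending to one, $|p_j|^2\ge d/2$ and
$|p_j^\top q_j|\le2d$ for all $|j|<2^{\Km}$. As $\theta\to0$, \eqref{eq:uturn}
then excludes U-turns. Consequently $\E e_J\to m(y)$.

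By Lemma~\ref{lem:cooling}, there is $y_0>0$ such that $m<0$ on $[-2y_0,2y_0]$.
Let $f$ be smooth and nondecreasing, with $f'$ supported in this interval and
$f'\ge1$ on $[-y_0,y_0]$. We claim that
\begin{equation}\label{eq:fluid}
 \sup_{q\in\R^d}\big|\gamma^{-1}\{\E f(y(q_J))-f(y(q))\}-(f'm)(y(q))\big|\to0 .
\end{equation}
For $|y(q)|\le3y_0$, this follows from the previous paragraph and Taylor's
formula. For general $q$, \eqref{eq:radius} gives
\[
 |y(q_j)-y(q)|\le Cd^{-1/3}(1+|y(q)|)\big(1+\big||p|^2-d\big|/\sqrt d+|\xi|\big),
\]
where $\xi$ is the component of $p$ along $q$. If $|y(q)|\ge3y_0$, the probability
that $f(y(q_J))\ne f(y(q))$ is therefore $O(d^{-2/3})=o(\gamma)$. This proves
\eqref{eq:fluid}.

Integrating \eqref{eq:fluid} against $\nu_d$ gives $\int(f'm)(y)\dd\nu_d\to0$.
Hence $\nu_d(|y|\le y_0)\to0$. This is the first claim, since
$h^2d\asymp d^{2/3}$. The same set has $\pi_d$-measure tending to one.

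Under $\pi_d$ we have $y(q)\to0$ in probability. The two diagnostics therefore
converge to their values in the model \eqref{eq:parabola} with $y=0$. Their
continuity in $\tau$ and their limits as $\tau\to0$ follow by dominated
convergence. \qed

\medskip
For $\Delta=1000$ and $\Km=10$, the largest admissible value is
$\tau=\sqrt{2000}/1023$. At this value, comparison with an integral gives
$\sum_{j\ne0}1\wedge\exp(-e_j)\le(2|\xi|+\sqrt{2\pi})/\tau$, whose mean is less
than $95$. If $|\xi|\le3$, the first nine doublings pass the check, so at least
$511$ points are computed. The limiting acceptance statistic is thus below $0.2$.
By continuity it equals $0.8$ for some smaller $\tau$.

\section{Proof of Theorem~\ref{thm:ratchet}}\label{app:ratchet}

Rescaling the position, we may take $h=1$. Write $K=\Km$. For a large $\ell$ and
a small $\eta\in(0,\frac12)$, let $W$ be the $\ell$-periodic function with
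\[
 W=0\ \text{on }[-\ell/2,0),\qquad
 W=\Delta+\eta/2\ \text{on }[0,\eta),\qquad
 W=\eta\ \text{on }[\eta,\ell/2).
\]
We call these three parts the low plateau, the spike and the high plateau. A
spike triggers the check from the low plateau but not from the high one.

Let $V_\kappa(q)=\kappa\sqrt{1+q^2}$. Denote by $\Ker^{(\kappa)}$ the auxiliary
kernel which uses the leapfrog map of $V_\kappa$ alone, but computes weights and
checks with the energy $W(q)+V_\kappa(q)+p^2/2$. All estimates in Steps 1 and 2
are uniform in $\Delta\ge1$.

\emph{Step 1: drift for $\kappa=0$.} Here $q_j=q+jp$, and there are no U-turns.
The constants in $O(\cdot)$ depend only on $K$ and $\ell$. Let $g(q)$ be the mean
displacement from $q$, and $g_\infty(q)$ the mean displacement without the check.

Uniformly in $q$, the event that some $q_j$ with $0<|j|<2^K$ lies on a spike has
probability $O(\eta)$. The same bound holds when this event is weighted by $|p|$.
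Off this event there is no divergence. Moreover, up to a common factor,
$w_0\le1$ and all other weights lie in $[e^{-\eta},1]$. The law of $J$ is then
within $O(\eta)$ of the uniform law on $N_K$. It follows that $g=O(\eta)$, that
the divergence probability is $O(\eta)$, and that the mean acceptance statistic
is $1-O(\eta)$.

It also follows that, on $\R/\ell\Z$, the kernel is uniformly within $O(\eta)$ in
total variation of a random walk whose density is bounded below. For small
$\eta$ it is therefore a strict contraction in total variation, and its invariant
law $\bar\nu$ is within $O(\eta)$ of the uniform law. So is
$\bar\pi\propto e^{-W}$. By Lemma~\ref{lem:block}, $\bar\pi(g_\infty)=0$.
Consequently
\begin{equation}\label{eq:nug}
 \bar\nu(g)=\bar\pi(g-g_\infty)+O(\eta^2).
\end{equation}

The two algorithms differ only if $q$ lies on the low plateau and the orbit meets
a spike. For $q\sim\bar\pi$, orbits with two points on spikes contribute
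$O(\eta^2)$. Suppose that the only such point has index $j\in N_k$. The algorithm
returns $J_{k-1}$ with the check and $J_K$ without it. Up to $O(\eta)$, the laws
of these indices are those obtained with weight $e^{-\Delta-\eta/2}$ at $j$ and
weight $1$ elsewhere. Write $J_{k-1}$ and $J_K^{(j)}$ for the indices in this
simplified model, which does not involve $(q,p)$.

The Lebesgue measure of the $q\in[-\ell/2,0)$ for which $q+jp$ lies on a spike is
$\eta\1\{jp\in(0,\ell/2)+\ell\Z\}$, unless $jp$ is within $\eta$ of $(\ell/2)\Z$.
Thus $\bar\pi(g-g_\infty)=\eta D_\ell/\ell+O(\eta^2)$, where
\[
 D_\ell=\E\sum_{k=1}^K\sum_{j\in N_k}
 \1\{jp\in(0,\ell/2)+\ell\Z\}\;p\,(J_{k-1}-J_K^{(j)}).
\]
As $\ell\to\infty$, the indicator tends to $\1\{jp>0\}$. By reflection symmetry,
$D_\ell-D_\infty\to0$ uniformly in the weight of the spike, where
\[
 D_\infty=\E|p|\;\sum_{k=1}^K
 \E\Big[\1\{\sigma_k=1\}\sum_{j\in N_k}(J_{k-1}-J_K^{(j)})\Big].
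\]
For $k<K$, the index $J_{k-1}$ is centred and independent of $\sigma_k$. The index
$J_K^{(j)}$ is uniform on $N_K$, whose midpoint is
$\sum_{i<K}\sigma_i2^{i-2}+\sigma_K2^{K-1}$. These terms are therefore negative.
For $k=K$ and $\sigma_K=1$, we have $J_K^{(j)}\ge J_{K-1}$. The inequality is
strict with probability at least $1-2^{1-K}\ge\frac12$. This is where we use
$K\ge2$. Hence $D_\infty\le-\E|p|/2<-\frac13$.

Fix $\ell$ such that $D_\ell\le-\frac14$. By \eqref{eq:nug}, we may then fix
$\eta$ such that $\bar\nu(g)\le-\eta/(8\ell)$. We also take $\eta$ small enough
that, from every point, the divergence probability is at most $\varepsilon/2$ and
the mean acceptance statistic is at least $1-\varepsilon/2$. The contraction on
the circle gives $\E_q(Q_n-q)=n\bar\nu(g)+O(\eta)$. So there is $n_0$ with
$\E_q(Q_{n_0}-q)\le-2$ for all $q$.

\emph{Step 2: a small confining force.} Since $|V_\kappa'|\le\kappa$, the orbits
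of $\Ker^{(\kappa)}$ satisfy
\[
 |q_j-q-jp|+|p_j-p|\le C\kappa,\qquad
 |e_j-W(q_j)+W(q)|\le C\kappa(1+|p|).
\]
Couple $n_0$ transitions of $\Ker^{(\kappa)}$ and $\Ker^{(0)}$ from the same
point, with the same momenta and signs. As long as they select the same indices,
their orbit points are $O(\kappa)$ apart. With probability $1-o(1)$ as
$\kappa\to0$, uniformly in the starting point, corresponding points have the same
value of $W$ and no U-turn occurs. Every difference of two values of $W$ is at
least $\eta/2$ away from $\Delta$. Hence the checks also agree with probability
$1-o(1)$, and the indices can be coupled to agree with probability $1-o(1)$.

The displacements have uniformly bounded second moments. We can therefore fix
$\kappa>0$ such that $\Ker^{(\kappa)}$ satisfies $\E_q(Q_{n_0}-q)\le-1$ for all
$q$. We may also require that, from every point, the divergence probability is at
most $\varepsilon$ and the mean acceptance statistic is at least $1-\varepsilon$.
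By the strong law for martingale differences, the auxiliary chain has the three
properties in (a) almost surely, from every starting point, with $v=1/n_0$.

\emph{Step 3: proof of (a).} Start the auxiliary chain from
$\pi_*\propto e^{-W-V_\kappa}$. For $j\ne0$, $q_j$ is a nonconstant analytic
function of $p$. So, almost surely, no orbit point of any transition is a jump
point of $W$. The chain escapes linearly, while the momenta grow at most
logarithmically. Hence each bounded set almost surely contains only finitely many
orbit points.

We can thus surround the jump points by disjoint intervals so short that, with
probability at least $1-\varepsilon/2$, no orbit point ever falls in their union.
Smooth $W$ inside these intervals, keeping its values in $[0,\Delta+1]$, and add
$V_\kappa$ to obtain $U$. Shrinking the intervals if necessary, we have
$\tv{\pi-\pi_*}\le\varepsilon/2$. As long as the intervals are avoided, the
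algorithm for $U$ coincides with the auxiliary chain. This proves (a).

\emph{Step 4: proof of (b).} Let $U_R$ be the sum of $V_\kappa$ and the
convolution of $W\1_{[-R,R]}$ with the density of $\gauss(0,R^{-2})$. This
potential is real analytic, and its second derivative vanishes at infinity. As
$R\to\infty$, we have $U_R\to W+V_\kappa$ and $U_R'\to V_\kappa'$, locally
uniformly away from the jump points. Since $U_R\ge V_\kappa$, the targets $\pi_R$
converge to $\pi_*$ in total variation.

Choose a compact interval $\mathsf B_0$ with $\pi_*(\mathsf B_0)>1-\varepsilon$.
Let $f_n(q)$ be the expected fraction of the first $n$ states of the auxiliary
chain, started at $q$, that lie in $\mathsf B_0$. Define $f_{n,R}$ in the same way
for the algorithm with potential $U_R$. By Step 2, $f_n\to0$ pointwise. Fix $n$
such that $\pi_*(\mathsf B_0\cap\{f_n<\varepsilon\})>1-\varepsilon$.

Almost surely, no comparison made by the auxiliary algorithm is a tie. The U-turn
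quantities are analytic in $p$ and positive for large $p$. The function
$e_j-W(q_j)+W(q)$ is analytic in $p$, and at $p=0$ it is smaller than $\eta/2$ in
absolute value if $\kappa$ was chosen small enough. So $e_j=\Delta$ has
probability zero. The remaining comparisons involve independent uniform
variables.

Hence, if $q$ is not a jump point and common random variables are used, the first
$n$ states for $U_R$ converge almost surely to those of the auxiliary chain. Since
$\mathsf B_0$ is closed, $\limsup_Rf_{n,R}(q)\le f_n(q)$. By Fatou's lemma, for
large $R$ the set $\mathsf B=\mathsf B_0\cap\{f_{n,R}<\varepsilon\}$ satisfies
$\pi_R(\mathsf B)\ge1-\varepsilon$.

Take $U=U_R$. From any point of $\mathsf B$, the expected number of visits to
$\mathsf B$ among the first $n$ states is at most $\varepsilon n$. By the strong
Markov property at the first visit, the same bound holds for any $n$ consecutive
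states and any starting point. This gives the bound on the time averages.
Integrating against an invariant probability measure $\nu$ gives
$\nu(\mathsf B)\le\varepsilon$, which completes the proof. \qed

\end{document}
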